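# Parallel Complexity of Preemptive Scheduling Problems with Controllable Processing Times

Claude

*Autonomous unpublished manuscript*

**—Fast Algorithms and a Comparator Circuit Barrier—**

### Abstract

Shakhlevich, Shioura and Strusevich studied nine preemptive scheduling problems in which processing times can be compressed at linear cost, and gave a divide-and-conquer method of logarithmic recursion depth. We ask which of the nine can be solved in polylogarithmic parallel time. We show that seven are in NC. The other two, on identical and on uniform machines with arbitrary release and due dates, are in NC for each fixed number of machines. When the number of machines is part of the input and numbers are written in binary, these two are hard for the comparator circuit class CC. They are therefore outside NC unless CC ⊆ NC. The hardness holds already for Horn's classical feasibility problem, which becomes P-complete when jobs have binary multiplicities. Our algorithm for $n$ jobs with a common release date on $m$ identical machines uses $O(n\log n)$ arithmetic operations, which also improves the sequential bound $O(n\log m\log n)$.

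## 1 Introduction

The decomposition method of Shakhlevich, Shioura and Strusevich [18] solves a scheduling problem with controllable processing times in $O(\log n)$ rounds of independent subproblems. Each subproblem, however, is passed to a sequential scheduling routine. This paper asks whether that sequential step can be avoided.

**Our Problems** A set $N=\{1,\dots,n\}$ of jobs is processed preemptively on $m$ machines with speeds $s_1\ge\dots\ge s_m$. Job $j$ must run within its *window* $[r(j),d(j)]$. At any moment a job uses at most one machine, and a machine serves at most one job. We choose processing requirements $\underline p(j)\le p(j)\le\overline p(j)$ that can be scheduled, so as to minimize the compression cost $\sum_j w(j)(\overline p(j)-p(j))$. All data are nonnegative integers. The output is an optimal vector $p$, or a report of infeasibility.

As in [18], Single, Ide and Uni denote one machine, identical machines of speed 1, and uniform machines. SameR/ArbR and SameD/ArbD indicate common or arbitrary release and due dates. A common release date is taken to be 0. Up to reversal of time, there are nine problems. By *Horn's problem* [11] we mean deciding whether jobs with fixed requirements and arbitrary windows can be scheduled on $m$ identical machines.

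We measure *depth* (parallel time) and *work* (number of operations) on a concurrent-read PRAM with unit-cost arithmetic and comparisons. For these bounds we may assume $m\le n$. Our algorithms only produce numbers of polynomial bit length, so polylogarithmic depth and polynomial work place a problem in NC.

**Previous Results** Sequential algorithms are given in [18, 19] and surveyed in [20]; see Table 1. The problems Ide-ArbR-ArbD and Uni-ArbR-ArbD are solved by network flows [8, 11, 17].

For fixed processing times, Dekel and Sahni [4, 5, 6] gave parallel algorithms for several scheduling problems. These include unit jobs with windows and preemptive makespan minimization on identical machines. Martel [15] treated the makespan on uniform machines. Some problems with precedence constraints are P-complete [7].

Maximum flow is P-complete for binary capacities [10, 13] and is in randomized NC for unary capacities [12]. The P-completeness proofs build the network to match a given circuit. Horn's network does not allow this: each job is joined to *every* time interval in its window, with a capacity that depends only on the interval. We know of no earlier result that excludes, even conditionally, an NC algorithm for Horn's problem.

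The class CC consists of the problems reducible to the evaluation of comparator circuits [16]. It satisfies NL ⊆ CC ⊆ P. Its complete problems include stable marriage and lexicographically first maximal matching, and it is conjectured not to be contained in NC [3, 16].

| Problem | Sequential time in [18] | This paper |
|---|---|---|
| Single-SameR-SameD | $O(n)$ | NC |
| Single-SameR-ArbD | $O(n\log n)$ | work $O(n\log n)$, depth $O(\log^2 n)$ |
| Single-ArbR-ArbD | $O(n\log n)$ | work $O(n\log^3 n)$, depth $O(\log^4 n)$ |
| Ide-SameR-SameD | $O(n)$ | NC |
| Ide-SameR-ArbD | $O(n\log m\log n)$ | work $O(n\log n)$, depth $O(\log^2 n)$ |
| Ide-ArbR-ArbD | parametric flow | CC-hard; NC for fixed $m$ |
| Uni-SameR-SameD | $O(\min\{n\log n,\ n+m\log m\log n\})$ | NC |
| Uni-SameR-ArbD | $O(mn\log n)$ | NC |
| Uni-ArbR-ArbD | parametric flow | CC-hard; NC for fixed $m$ |

Table 1: Sequential bounds and parallel complexity.

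**Our Approach and Results** Our main result is proved in Sect. 5.

**Theorem 1.1.** *Let numbers be written in binary, and let $m$ be part of the input. The following hold under logspace many-one reductions.*

(i) *Horn's problem is CC-hard.*

(ii) *If each job is listed with a number of identical copies, written in binary, then Horn's problem is P-complete.*

In the reduction, a bundle of jobs carries a Boolean value from one time interval to a later one. The bundle also loads every interval in between, so we cancel its effect with a second bundle carrying the complementary value.

The difficulty is that these bundles are created one after the other, and the first masks the information needed to create the second. Overpowering the first bundle at every gate would take exponentially many jobs. For a comparator, the identity $(a\vee b)+(a\wedge b)=a+b$ lets the new bundles replace the old ones exactly. Each gate then reduces the bundle size by only an additive constant.

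The algorithms of Sects. 3–5 complete the following dichotomy.

**Theorem 1.2.** *The seven problems other than* Ide-ArbR-ArbD *and* Uni-ArbR-ArbD *are in NC. These two are in NC for every fixed $m$. For binary data and $m$ part of the input, neither is in NC unless CC ⊆ NC, even if the optimal compression cost is only to be approximated within some finite factor.*

We do not know whether Horn's problem is P-complete when its jobs are listed individually.

**Organization of This Paper** Sect. 2 collects the general tools. Sect. 3 treats a single machine, and Sect. 4 treats parallel machines with a common release date. Sect. 5 treats the two remaining problems and contains the reduction. One lemma is proved in the Appendix.

## 2 Parallel Technique for Polymatroid Optimization

The release and due dates cut the time axis into *slots*. Let $\ell_t$ be the length of slot $t$, and let $\nu_t(X)$ be the number of jobs in $X\subseteq N$ whose windows contain it. Put $s_i=0$ for $i>m$ and $S_h=s_1+\dots+s_h$, and define

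$$\varphi(X)=\sum_t \ell_t\,S_{\nu_t(X)}. \tag{2.1}$$

This is a polymatroid rank function. A vector $p\ge0$ can be scheduled if and only if $p(X)\le\varphi(X)$ for all $X\subseteq N$, where $p(X)=\sum_{j\in X}p(j)$ [8, 11, 14]. We write $z^+=\max\{z,0\}$ and define the *excess* of a vector $u\ge0$ by

$$\operatorname{ex}(u)=\max_{X\subseteq N}\{u(X)-\varphi(X)\}.$$

Thus $u$ can be scheduled if and only if $\operatorname{ex}(u)=0$.

Number the jobs so that $w(1)\ge\dots\ge w(n)$. Let $u_k$ agree with $\overline p$ on jobs $1,\dots,k$ and with $\underline p$ on the others. The instance is feasible exactly when $\operatorname{ex}(u_0)=0$.

**Lemma 2.1** ([18, Theorem 1.1 and its proof]). *Suppose that the instance is feasible.*

(i) *The vector given by $p(k)=\overline p(k)-\operatorname{ex}(u_k)+\operatorname{ex}(u_{k-1})$ is optimal.*

(ii) *If $X_*$ attains $\operatorname{ex}(u_k)$, then this vector satisfies $p(X_*)=\varphi(X_*)$. Moreover, $p(j)=\overline p(j)$ for $j\le k$ outside $X_*$, and $p(j)=\underline p(j)$ for $j>k$ in $X_*$.*

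This is a restatement, since the function $\widetilde\varphi$ of [18] takes the value $\overline p(\{1,\dots,k\})-\operatorname{ex}(u_k)$ at $\{1,\dots,k\}$. The $n+1$ excess values can be computed independently. Hence a problem is in NC whenever its excess is computable in NC.

We use two further tools. First, consider an acyclic graph with $v$ nodes whose paths have at most $n$ arcs. Repeated max-plus matrix squaring finds its longest path length in depth $O(\log n\log v)$ and work $O(v^3\log n)$. The second tool adapts the standard divide-and-conquer search in a monotone matrix (see [1]).

**Lemma 2.2.** *Let $G_0$ be given on a set $Y$ of $O(n)$ numbers. Let $\Delta_1,\dots,\Delta_n$ be nondecreasing functions, each with $O(1)$ linear pieces and possibly with jumps. Put $G_k=G_0+\Delta_1+\dots+\Delta_k$. The maximum and the largest maximizer of every $G_k$ on $Y$ can be found in total work $O(n\log n)$ and depth $O(\log^2n)$.*

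## 3 Single Machine with Arbitrary Release/Due Dates

We keep the outer recursion of [18] and replace its sequential subroutine. The replacement uses a binary tree over the dates, in the spirit of [5, 6].

All intervals in this section are closed and have dates as endpoints. Let $z[a,b]$ be the sum of $z(j)$ over the jobs whose windows lie in $[a,b]$. On one machine, $\varphi(X)$ is the length of the union of the windows of $X$. Hence $\operatorname{ex}(z)$ is the maximum of $\sum(z[a,b]-(b-a))$ over families of disjoint intervals.

Given $u$, we first compute a maximal schedulable vector $x\le u$. A recursive call receives a range of consecutive dates and the jobs whose windows lie in that range. Let $\tau$ be the median date. Let $L$ contain the jobs with $d(j)<\tau$, and let $R$ contain those with $r(j)>\tau$. List the remaining jobs as $j_1,j_2,\dots$ in order of due date.

We compute $x$ on $L$ and on $R$ in parallel. The two results can be scheduled together, since $\tau$ separates their windows. We fix these values and put

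$$G_i(a)=a+\sum_{j\in L:\ r(j)\ge a}x(j)+\sum_{h\le i:\ r(j_h)\ge a}u(j_h)\qquad(a\le\tau),$$

$$\gamma(b)=-b+\sum_{j\in R:\ d(j)\le b}x(j)\qquad(b\ge\tau).$$

Let $z_k$ equal $x$ on $L\cup R$, equal $u$ on $j_1,\dots,j_k$, and vanish elsewhere. Only an interval containing $\tau$ can be overloaded by $z_k$, and a disjoint family has at most one such interval. It follows that

$$\operatorname{ex}(z_k)=\max_{1\le i\le k}\Big(\max_a G_i(a)+\max_{b\ge d(j_i)}\gamma(b)\Big)^+. \tag{3.1}$$

Indeed, $G_i(a)+\gamma(b)\le z_k[a,b]-(b-a)$ whenever $i\le k$ and $d(j_i)\le b$, with equality for the largest such $i$. If there is no such $i$, then $[a,b]$ is not overloaded.

Lemma 2.2, in the variable $-a$, gives all the maxima of the $G_i$. Prefix and suffix scans then give (3.1) for all $k$. We set

$$x(j_k)=u(j_k)-\operatorname{ex}(z_k)+\operatorname{ex}(z_{k-1}).$$

By Lemma 2.1(i) with equal weights, this is a maximal extension of the fixed values. The calls at each level have total size $O(n)$. Computing $x$ therefore takes work $O(n\log^2n)$ and depth $O(\log^3n)$.

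Next, call $[a,b]$ *tight* if $x[a,b]=b-a$. Let $U$ be the union of the tight intervals, and let $X_*$ contain the jobs whose windows lie in $U$. Two intersecting tight intervals $I,J$ have a tight union, because $x$ is schedulable and $x[I\cup J]+x[I\cap J]\ge x[I]+x[J]$. Thus $x(X_*)=|U|=\varphi(X_*)$.

By maximality, every job with $x(j)<u(j)$ belongs to $X_*$. For every $X\subseteq N$ we therefore have

$$u(X_*)-\varphi(X_*)=u(N)-x(N)\ge u(X)-x(X)\ge u(X)-\varphi(X).$$

So $X_*$ attains $\operatorname{ex}(u)$.

To find $U$, note that each interval $[a,b]$ lies in the range of a unique call with $a\le\tau\le b$. In each call, redefine $G_i$ with $x$ in place of $u$. Then $x[a,b]-(b-a)=G_i(a)+\gamma(b)$, where $i$ counts the jobs $j_h$ due by $b$. Lemma 2.2 gives, for each $b$, the longest tight interval of this call that ends at $b$, if one exists. Sorting and scanning these $O(n\log n)$ intervals yields $U$ within the same bounds.

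Finally, we recurse as in [18]. Choose $k$ to split the jobs with $\underline p(j)<\overline p(j)$ evenly, and compute $X_*$ for $u=u_k$. By Lemma 2.1(ii), some optimal schedule fills $U$ with $X_*$ and runs the other jobs outside $U$. Fix the variables determined by that lemma, and delete the unavailable time from each side.

This gives two single-machine instances on disjoint job sets. Each has at most half of the non-fixed jobs, rounded up. An instance with one non-fixed job is solved by Lemma 2.1(i), so there are $O(\log n)$ rounds.

**Theorem 3.1.** Single-ArbR-ArbD *can be solved in work $O(n\log^3n)$ and depth $O(\log^4n)$.*

## 4 Parallel Machines with the Same Release Dates

Suppose that all release dates are 0. If $j_1,j_2,\dots$ lists $X$ in nonincreasing order of due date, then (2.1) becomes

$$\varphi(X)=\sum_i s_i\,d(j_i). \tag{4.1}$$

### 4.1 Identical Machines

Here $\varphi(X)$ is the sum of the $\min\{m,|X|\}$ largest due dates in $X$. With $Y=\{0,d(1),\dots,d(n)\}$, we have the standard identity

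$$\varphi(X)=\min_{y\in Y}\Big\{my+\sum_{j\in X}(d(j)-y)^+\Big\}.$$

Every $y\ge0$ gives an upper bound. Equality holds at the $m$-th largest due date in $X$, or at 0 if $|X|<m$. Maximizing over $X$ for fixed $y$ gives $\operatorname{ex}(u_k)=\max_{y\in Y}G_k(y)$, where

$$G_k(y)=\sum_{j\in N}\big(u_k(j)-(d(j)-y)^+\big)^+-my.$$

The difference of consecutive functions is

$$G_k(y)-G_{k-1}(y)=\min\big\{\overline p(k)-\underline p(k),\ (y-d(k)+\overline p(k))^+\big\}.$$

It is nondecreasing and has at most three linear pieces. The values of $G_0$ are found by sorting its $O(n)$ breakpoints and taking prefix sums. Lemmas 2.1(i) and 2.2 now apply.

**Theorem 4.1.** Ide-SameR-ArbD *can be solved in work $O(n\log n)$ and depth $O(\log^2n)$. In particular, it can be solved sequentially with $O(n\log n)$ arithmetic operations.*

### 4.2 Uniform Machines

To compute $\operatorname{ex}(u)$, renumber the jobs in nonincreasing order of due date. Create a node $(j,i)$ meaning that $i$ of the first $j$ jobs have been chosen. Join $(j-1,i)$ to $(j,i)$ with length 0, and to $(j,i+1)$ with length $u(j)-s_{i+1}d(j)$. By (4.1), the longest path from $(0,0)$ has length $\operatorname{ex}(u)$.

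**Theorem 4.2.** Uni-SameR-ArbD *can be solved in polynomial work and depth $O(\log^2n)$.*

The other problems with a common release date are special cases of these two.

## 5 Parallel Machines with Arbitrary Release/Due Dates

### 5.1 A Fixed Number of Machines

Build a set $X$ by considering the jobs in order of release date. Adding job $j$ increases $\varphi(X)$ by $\sum_t\ell_t s_{\nu_t(X)+1}$, where $t$ ranges over the slots in its window.

All previously chosen jobs are released by time $r(j)$, and $s_i=0$ for $i>m$. The increase therefore depends on $X$ only through the multiset $D$ of its $\min\{m,|X|\}$ largest due dates. The next multiset is determined by $D$ and $d(j)$.

Take the pairs $(j,D)$ as nodes. Skipping a job is an arc of length 0, and choosing job $j$ is an arc of length $u(j)$ minus the increase. Then $\operatorname{ex}(u)$ is the longest path length from $(0,\emptyset)$ in a graph with at most $(n+1)^{m+1}$ nodes.

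**Theorem 5.1.** Uni-ArbR-ArbD, *and hence* Ide-ArbR-ArbD, *can be solved in work $n^{O(m)}$ and depth $O(m\log^2n)$.*

### 5.2 From Cascades to Schedules

We now turn to hardness. A *cascade* has slots $0,1,\dots,T$, integer thresholds $\theta_t\ge1$, and a multiset of $A\ge1$ *links* $(e,f)$ with $0\le e\le f\le T$. Such a link starts at slot $e$ and ends at slot $f$. For $x\in\{0,1\}^{T+1}$, put

$$c_t(x)=\sum_{\text{links }(e,f):\ e<t\le f}x_e.$$

This number depends only on $x_0,\dots,x_{t-1}$. Given $x_0$, the *run* of the cascade is defined successively by

$$x_t=1\iff c_t(x)\ge\theta_t\qquad(t=1,\dots,T). \tag{5.1}$$

Let $B$ be the least power of two greater than $2A$, and give slot $t$ the length $\ell_t=B^{T+1-t}$. Geometric weights are also used to order the gates in the flow reductions [10, 13]. Our choice ensures that

$$A\sum_{t'>t}\ell_{t'}\le \ell_t/2. \tag{5.2}$$

Each slot also receives an integer *bonus* $\beta_t$. We require $0\le\beta_0\le\ell_0$, and $0\le\beta_t\le\ell_t/2$ for $t\ge1$. Define

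$$H(x)=\sum_{t=0}^T x_t\big(\ell_t(c_t(x)-\theta_t)+\beta_t\big).$$

**Lemma 5.2.** *Among the vectors with a given $x_0$, the run maximizes $H$.*

*Proof.* For $t\ge1$, the function $H$ is affine in $x_t$ with coefficient

$$\ell_t(c_t(x)-\theta_t)+\beta_t+\sum_{\text{links }(t,f)}\ \sum_{t<t'\le f}\ell_{t'}x_{t'}.$$

By (5.2), the last two terms together lie in $[0,\ell_t]$. The coefficient is thus nonnegative if $c_t(x)\ge\theta_t$, and nonpositive otherwise. Starting from any vector, reset $x_1,\dots,x_T$ in this order according to (5.1). No step decreases $H$, and the result is the run. □

Place the slots consecutively on the time axis, and take $m=\max_t\theta_t$ identical machines. Create the following jobs.

- For each link $(e,f)$, create one job whose window consists of slots $e,\dots,f$ and whose requirement is $\ell_{e+1}+\dots+\ell_f$.
- For each slot $t$, create $m-\theta_t$ jobs of requirement $\ell_t$ and one job of requirement $\beta_t$. Their window is slot $t$.

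Let $p$ be the resulting vector of requirements.

**Lemma 5.3.** $\operatorname{ex}(p)=\max_xH(x)$.

*Proof.* For identical machines, $S_\nu=\min\{m,\nu\}$ is the minimum of $mx+\nu(1-x)$ over $x\in\{0,1\}$. Substitute this into (2.1), and maximize over the job set for fixed $x$. This gives

$$\operatorname{ex}(p)=\max_x\Big\{\sum_j\Big(p(j)-\sum_{t\text{ in the window of }j}\ell_t(1-x_t)\Big)^+-m\sum_t\ell_tx_t\Big\}. \tag{5.3}$$

The job of a link $(e,f)$ contributes

$$\Big(\sum_{e<t\le f}\ell_tx_t-\ell_e(1-x_e)\Big)^+=x_e\sum_{e<t\le f}\ell_tx_t,$$

where the case $x_e=0$ uses (5.2). Together, these jobs contribute $\sum_t\ell_tx_tc_t(x)$. The jobs created for slot $t$ contribute $x_t((m-\theta_t)\ell_t+\beta_t)$. The expression in braces is therefore $H(x)$. □

### 5.3 From Circuits to Cascades

A *circuit* has input signals with given Boolean values, followed by gates $1,\dots,q$, where $q\ge1$. Each gate reads two distinct earlier signals $a,b$ and creates the signals $g=a\vee b$ and $h=a\wedge b$. One signal $o$ is the output.

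Deciding whether $o=1$ is the monotone circuit value problem, which is P-complete [9]. If each signal is read by at most one gate, the circuit is a comparator circuit and the problem is CC-complete [3, 16]. We write $\bar a=1-a$. Representing a signal together with its complement is the usual double-rail device [9].

Choose integers $k_i$ such that, for each signal created by gate $i$,

$$k_i\ge1+\sum_{j:\text{ gate }j\text{ reads this signal}}(k_j+5). \tag{5.4}$$

For comparator circuits we take $k_i=6(q-i)+1$. For general circuits we take $k_i=8^{q-i}$, which works because $k_j+5\le6k_j$.

**Slots.** Put $T=7q+1$. Gate $i$ owns the *block* of slots $7(i-1)+1,\dots,7i$, which we call its positions $1,\dots,7$. Positions 4, 5, 6 and 7 will carry $g$, $h$, $\bar h$ and $\bar g$, respectively.

**Links.** Links are created in *pairs*. A pair for a signal $v$ has one link starting at the slot that carries $v$, and one starting at the slot that carries $\bar v$. For an input signal, the link of the true literal starts at slot 0. The link of the false literal is omitted, although we still assign it an end.

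Let $y$ be $v$ or $\bar v$. A *probe of $y$ on slots $t,\dots,t'$* is a pair for $v$ in which the link of $\bar y$ ends at $t-1$ and the link of $y$ ends at $t'$.

For gate $i$ with inputs $a,b$, write $k=k_i$ and create:

- one probe each of $a$ and $\bar b$ on position 1;
- one probe each of $\bar a$ and $b$ on position 2;
- one probe each of $\bar a$ and $\bar b$ on position 3;
- one probe each of $a$ and $b$ on positions 4 and 5;
- $k+1$ probes each of $\bar a$ and $\bar b$ on positions 6 and 7.

This uses $k+5$ pairs for each input of the gate. Also create one probe of $\bar o$ on slot $T$.

By (5.4), each signal created by gate $i$ now has at most $k_i$ pairs. Add pairs whose two links both end at $T$ until it has exactly $k_i$. Thus exactly $k_i$ links start at each of positions 4–7 of block $i$. None of them ends before the last slot of that block.

**Thresholds and bonuses.** For a slot $t\ge1$, call a pair *old* if its signal is an input or is created before the block of $t$. For $t=T$, all pairs are old. Let $z_t$ count the old pairs whose two links both end at $t$ or later. This number can be computed without evaluating the circuit.

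Let $\lambda_i$ and $\mu_i$ be the lengths of positions 4 and 6 of block $i$. The second and third columns of Table 2 define the thresholds and bonuses in this block.

| Position | $\theta_t-z_t$ | $\beta_t$ | $c_t(x)-z_t$ | $x_t$ |
|---|---|---|---|---|
| 1 | $2$ | $\lambda_i$ | $a+\bar b$ | $a\wedge\bar b$ |
| 2 | $2$ | $\lambda_i$ | $\bar a+b$ | $\bar a\wedge b$ |
| 3 | $2$ | $\lambda_i-\mu_i$ | $\bar a+\bar b$ | $\bar a\wedge\bar b$ |
| 4 | $1$ | $0$ | $a+b$ | $g$ |
| 5 | $k+2$ | $0$ | $a+b+kg$ | $h$ |
| 6 | $2k+1$ | $0$ | $2k+\bar a+\bar b$ | $\bar h$ |
| 7 | $3k+2$ | $0$ | $2k+\bar a+\bar b+k\bar h$ | $\bar g$ |

Table 2: The block of gate $i$, with $k=k_i$.

For the two remaining slots, put $K=\sum_i\lambda_i$ and

$$\theta_0=1,\qquad\beta_0=\ell_0-K,\qquad\theta_T=z_T+1,\qquad\beta_T=1.$$

By (5.2) and $\ell_T=B\ge2$, all bonuses lie in the required ranges.

**Lemma 5.4.** *In the run with $x_0=1$, the last two columns of Table 2 are correct, and $H(x)=\bar o$.*

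*Proof.* We argue by induction along the slots. At slot $t$, an old pair whose links both end at $t$ or later contributes $v+\bar v=1$ to $c_t(x)$. These pairs account for $z_t$. A probe of $y$ whose range contains $t$ contributes $y$. Every other old pair has ended and contributes nothing. The only further contributions come from links that start earlier in the same block.

At positions 1–4 there are no such links, so the first four rows follow directly.

At position 5, the links from position 4 add $kg$. The sum $a+b+kg$ reaches $k+2$ exactly when $a=b=1$, so this position carries $h$.

At position 6, the identity $g+h=a+b$ gives

$$c_t(x)-z_t=(k+1)(\bar a+\bar b)+k(g+h)=2k+\bar a+\bar b.$$

This reaches $2k+1$ exactly when $\bar a\vee\bar b=1$, so the position carries $\bar h$.

At position 7 the count has the additional term $k\bar h$. It reaches $3k+2$ exactly when $a=b=0$, so the position carries $\bar g$. This proves the table.

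The count strictly exceeds its threshold in only two cases: at position 4 when $a=b=1$, and at position 6 when $a=b=0$. In both cases the difference is one. The contribution of block $i$ to $H$ is therefore:

- $\lambda_i$, from position 4, if $a=b=1$;
- $\lambda_i$, from the bonus at position 1 or 2, if $a\ne b$;
- $(\lambda_i-\mu_i)+\mu_i=\lambda_i$, from positions 3 and 6, if $a=b=0$.

The blocks thus contribute $K$ in total, whatever the signal values are. Slot 0 contributes $-K$. At slot $T$ we have $c_T(x)=z_T+\bar o$, so this slot contributes $\bar o$. □

*Proof of Theorem 1.1.* All thresholds are positive, so the run with $x_0=0$ is the zero vector and has $H=0$. Lemmas 5.2–5.4 give

$$\operatorname{ex}(p)=\max\{0,\bar o\}=\bar o. \tag{5.5}$$

The jobs can therefore be scheduled if and only if the circuit outputs 1.

(i) For a comparator circuit, $k_i=O(q)$. There are $O(q^2)$ links, $O(q^2)$ machines and $O(q^3)$ jobs, and every number has $O(q\log q)$ bits. Since $B$ is a power of two, the construction needs only counting, shifts, comparisons, subtraction and iterated addition. It can be carried out in logarithmic space.

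(ii) For a general circuit, the links fall into $O(q)$ groups of identical links, so there are $O(q)$ job types. Their multiplicities and $m$ have $O(q)$ bits, and the other numbers have $O(q^2)$ bits. The same operations produce this encoding in logarithmic space.

For membership in P, let job type $j$ have $n_j$ copies. Join a source to $j$ with capacity $n_jp(j)$. Join $j$ to each slot $t$ in its window with capacity $n_j\ell_t$, and join slot $t$ to a sink with capacity $m\ell_t$. By (5.3), the minimum cut has capacity $\sum_jn_jp(j)-\operatorname{ex}(p)$. One maximum flow computation therefore decides feasibility. □

*Proof of Theorem 1.2.* The positive statements follow from Theorems 3.1, 4.1, 4.2 and 5.1. For the negative statement, take the instance from part (i) and set $\underline p=0$, $\overline p=p$ and $w=1$. By Lemma 2.1(i) and (5.5), its optimal compression cost is $\bar o\in\{0,1\}$. Any multiplicative approximation distinguishes these two values. Identical machines are a special case of uniform machines. □

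### 5.4 Limits of the Reduction

The reduction uses both many machines and large numbers. Theorem 5.1 accounts for the first. For the second, suppose that dates and requirements are polynomially bounded. Horn's network then has unary capacities, and Ide-ArbR-ArbD is in randomized NC by [12] and Lemma 2.1.

Cascades also cannot duplicate a bundle of pairs. Continue (5.1) from two different assignments to an initial segment of the slots. Among the links counted at the current slot, let $P$ count those whose start has value 1 only in the first assignment. Let $Q$ count those whose start has value 1 only in the second.

The slot can take value 1 in the first assignment alone only if $P>Q$, and symmetrically for the second. New links thus increase only the larger of $P$ and $Q$, so $\min\{P,Q\}$ never increases. This is why our construction needs binary multiplicities for unrestricted fan-out. It does not rule out a different proof of P-completeness for individually listed jobs.

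## References

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber, Geometric applications of a matrix-searching algorithm, *Algorithmica* 2 (1987), 195–208.

[2] R. Cole, Parallel merge sort, *SIAM Journal on Computing* 17 (1988), 770–785.

[3] S. A. Cook, Y. Filmus, and D. T. M. Lê, The complexity of the comparator circuit value problem, *ACM Transactions on Computation Theory* 6 (2014), Article 15.

[4] E. Dekel and S. Sahni, Parallel scheduling algorithms, *Operations Research* 31 (1983), 24–49.

[5] E. Dekel and S. Sahni, Binary trees and parallel scheduling algorithms, *IEEE Transactions on Computers* C-32 (1983), 307–315.

[6] E. Dekel and S. Sahni, A parallel matching algorithm for convex bipartite graphs and applications to scheduling, *Journal of Parallel and Distributed Computing* 1 (1984), 185–205.

[7] D. Dolev, E. Upfal, and M. K. Warmuth, The parallel complexity of scheduling with precedence constraints, *Journal of Parallel and Distributed Computing* 3 (1986), 553–576.

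[8] A. Federgruen and H. Groenevelt, Preemptive scheduling of uniform machines by ordinary network flow techniques, *Management Science* 32 (1986), 341–349.

[9] L. M. Goldschlager, The monotone and planar circuit value problems are log space complete for P, *SIGACT News* 9(2) (1977), 25–29.

[10] L. M. Goldschlager, R. A. Shaw, and J. Staples, The maximum flow problem is log space complete for P, *Theoretical Computer Science* 21 (1982), 105–111.

[11] W. A. Horn, Some simple scheduling algorithms, *Naval Research Logistics Quarterly* 21 (1974), 177–185.

[12] R. M. Karp, E. Upfal, and A. Wigderson, Constructing a perfect matching is in Random NC, *Combinatorica* 6 (1986), 35–48.

[13] T. Lengauer and K. W. Wagner, The binary network flow problem is logspace complete for P, *Theoretical Computer Science* 75 (1990), 357–363.

[14] C. Martel, Preemptive scheduling with release times, deadlines, and due times, *Journal of the ACM* 29 (1982), 812–829.

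[15] C. Martel, A parallel algorithm for preemptive scheduling of uniform machines, *Journal of Parallel and Distributed Computing* 5 (1988), 700–715.

[16] E. W. Mayr and A. Subramanian, The complexity of circuit value and network stability, *Journal of Computer and System Sciences* 44 (1992), 302–323.

[17] S. T. McCormick, Fast algorithms for parametric scheduling come from extensions to parametric maximum flow, *Operations Research* 47 (1999), 744–756.

[18] N. V. Shakhlevich, A. Shioura, and V. A. Strusevich, Fast divide-and-conquer algorithms for preemptive scheduling problems with controllable processing times: a polymatroid optimization approach, manuscript, April 2008; conference version in *Proceedings of ESA 2008*.

[19] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, Decomposition algorithms for submodular optimization with applications to parallel machine scheduling with controllable processing times, *Mathematical Programming* 153 (2015), 495–534.

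[20] A. Shioura, N. V. Shakhlevich, and V. A. Strusevich, Preemptive models of scheduling with controllable processing times and of scheduling with imprecise computation: a review of solution approaches, *European Journal of Operational Research* 266 (2018), 795–818.

## Appendix

## A Proofs

### A.1 Proof of Lemma 2.2

Sort $Y$ as $y_1<y_2<\cdots$, and regard $G_k(y_i)$ as the entry in row $k$ and column $i$. Let $i(k)$ be the last column attaining the maximum of row $k$. Since $\Delta_{k+1}$ is nondecreasing, $G_{k+1}(y_i)\le G_{k+1}(y_{i(k)})$ for every $i<i(k)$. Hence $i(k+1)\ge i(k)$.

Represent each $\Delta_k$ by $O(1)$ *events*. An event $(i,\sigma,\eta)$ adds $\sigma y+\eta$ in all columns from $i$ onward. Locate the events by binary search, and sort them by column once [2]. This takes work $O(n\log n)$ and depth $O(\log n)$. Row 0 is handled directly.

A recursive call receives:

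- rows $a+1,\dots,b$ and their events in column order;
- an interval $J$ of columns containing their last maximizers;
- the values of $G_a$ on $J$.

Let $k=\lceil(a+b)/2\rceil$. Extract the events of rows $a+1,\dots,k$, preserving their order. Move events to the left of $J$ to its first column, and ignore events to the right of $J$. Take prefix sums of their coefficients.

The last event in each column writes its prefix sums to that column, and a scan passes these sums on to the columns without events. This gives $G_k$ on $J$, and hence $i(k)$, in work $O(b-a+|J|)$ and depth $O(\log n)$.

Now make two calls in parallel, omitting a call if it has no rows. The first receives rows $a+1,\dots,k-1$, the columns of $J$ up to $i(k)$, and $G_a$. The second receives rows $k+1,\dots,b$, the columns of $J$ from $i(k)$ onward, and $G_k$. Their event lists are extracted from the unmodified list by prefix sums.

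At any level, the row ranges are disjoint and the column ranges overlap only at endpoints. Each level therefore takes work $O(n)$ and depth $O(\log n)$. There are $O(\log n)$ levels. □
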